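\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\ld}{\lambda(\partial)}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{When Does a Shape Constraint Improve the Minimax Rate?\\
A Critical Exponent for Interior Estimation under Derivative Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is widely believed that a shape constraint does not improve the minimax rate over a H\"older class. This paper determines when the belief is correct for constraints of the form $D^mf\in K$, where $K$ is a closed convex cone with nonempty interior and the order $m$ and dimension $d$ are arbitrary. The model is Gaussian regression on a regular grid, and errors are measured away from the boundary. Each cone has a critical exponent $r_K<m$. If the H\"older order $r$ exceeds $r_K$, the pointwise risk has the unconstrained order. So does the sup-norm risk, provided $K$ is pointed or $r>m-1$. If $r<r_K$, both risks are of strictly smaller order, and the gain is a power of the sample size $n$ when $r_K>m-1$. For rotation invariant cones and for generic pointed cones, both risks equal $n^{-\rho/(2\rho+d)+o(1)}$ with $\rho=\max(r,r_K)$. For second order constraints in the plane, the unconstrained rate holds for all $r\in(1,2]$ if and only if $K$ contains a matrix of rank one.

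{\it Key Words}: shape constrained estimation, minimax theory, sup-norm risk, differential inequalities, Liouville theorems.
\end{abstract}

\section{Introduction}

Many shape constraints on a function $f$ of $d$ variables take the form
\begin{equation}\label{eq:shape}
D^mf\in K,
\end{equation}
where $K$ is a closed convex cone of symmetric tensors of order $m$. Monotonicity and convexity are the classical cases \cite{GS}. Others are $m$-monotonicity, separate convexity, convexity-concavity, supermodularity, subharmonicity, and a bound on the condition number of the Hessian. A basic question is whether such information speeds up estimation when $f$ is already known to be H\"older of order $r$.

The traditional answer, which goes back to Kiefer \cite{Kiefer}, is no. Lebair, Shen and Wang \cite{LSW} proved that univariate convex functions of H\"older order $r\in(1,2]$ have the unconstrained sup-norm rate. They also recorded the belief that general constraints behave in the same way, and pointed out that it had no proof. Later work treats particular constraints: see \cite{LS15,LS19} for univariate derivatives of higher order, and \cite{DMS}, which extends \cite{Dumbgen}, for multivariate monotone and convex functions. In the other direction, it is familiar that bounded convex functions are locally Lipschitz, so convexity does help in the interior when $r<1$. The modulus of continuity of Donoho and Liu \cite{DL} describes the pointwise risk over any convex class, but it does not tell us which constraints change the order of that risk. Three questions remain.
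\begin{enumerate}
\item[(1)] For which $K$ and $r$ does \eqref{eq:shape} leave the minimax rate unchanged?
\item[(2)] In the other cases, how can an estimator exploit the constraint?
\item[(3)] What is the rate in those cases?
\end{enumerate}
When $r<m$, there are two obstacles to answering them for a general cone.
\begin{enumerate}
\item[(a)] Lower bound. A bump of width $h$ and height $h^r$ has $m$th derivatives of size $h^{r-m}\to\infty$. It can only be added to a function whose derivative lies equally deep inside $K$. The logarithm in the sup-norm rate requires one function with this property at polynomially many sites. In one variable the derivative can be prescribed and then integrated, as in \cite{LSW}. In several variables the entries of $D^mf$ cannot be prescribed independently.
\item[(b)] Upper bound. The failure of such a construction must be turned into a better estimator. Extra H\"older smoothness is not enough for this: some constraints improve the rate without raising the H\"older order (Remark~\ref{rem:gap}).
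\end{enumerate}

We treat all cones with nonempty interior and measure errors away from the boundary. The central object is a \emph{barrier}: a function on all of $\R^d$ that has a finite H\"older seminorm, satisfies \eqref{eq:shape}, and turns none of the defining inequalities into an identity. The critical exponent $r_K$ is the infimum of the H\"older orders of barriers. The contributions are as follows.

1. Minimax lower bound. For $r>r_K$ the constraint does not improve the pointwise rate. If in addition $K$ is pointed or $r>m-1$, it does not improve the sup-norm rate, including its logarithm. The hypotheses are built from random translates of a barrier.

2. Minimax upper bound. For $r<r_K$, one of the defining inequalities is asymptotically an equality at small scales. We use it to remove most of the variance of a kernel estimator at a negligible cost in bias. Both risks are then of smaller order than without the constraint, by a power of $n$ if $r_K>m-1$.

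3. Rates and examples. For rotation invariant cones and generic pointed cones we find the minimax exponent for every $r>0$. The belief fails even for $m=2$ and $r\in(1,2]$, once $d\ge2$. For example, convex functions whose Hessians have condition number at most $\kappa>1$ have $r_K=1+1/\kappa$. For $d=m=2$ we give a complete algebraic criterion for the belief to hold on $(1,2]$.

Several analytic ideas are borrowed. Critical homogeneity exponents are familiar for second order elliptic equations \cite{ASS,HL}. The exponent in Theorem~\ref{thm:values}(2) is determined by the Riesz characteristic of Harvey and Lawson \cite{HL}, and H\"older regularity in our examples is known \cite{HL,KM,TW}. We also use patching of mollifications in the manner of Richberg \cite{Richberg}, a Campanato type estimate \cite{Campanato}, Landweber's iteration \cite{Landweber}, and Simon's blow-up argument \cite{Simon}.

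Section~\ref{sec:main} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, Section~\ref{sec:values} evaluates the critical exponent, and Section~\ref{sec:end} lists what remains open.

\section{Problem Formulation and Main Results}\label{sec:main}

Let $\Omega=[0,1]^d$ and $n=N^d$. We observe
\[
y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,
\]
where the $x_i$ enumerate $\{1/N,\dots,1\}^d$, the constant $\sigma>0$ is fixed, and the $\epsilon_i$ are independent standard normal variables. For $s=\ell+\gamma$, with $\ell\ge0$ an integer and $0<\gamma\le1$, put
\[
[f]_{s,V}=\sup_{x\ne y\in V}\frac{|D^\ell f(x)-D^\ell f(y)|}{|x-y|^\gamma},
\qquad \|f\|_{s,V}=\sup_V|f|+[f]_{s,V}.
\]
We omit $V$ when $V=\R^d$. The Taylor polynomial of a function of order $s$ always means the one of degree $\ell$. Open balls are written $B(x,t)$, and $B_t=B(0,t)$.

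Let $\mathcal P_m$ be the space of real homogeneous polynomials of degree $m\ge1$ in $d$ variables. It is dual to the symmetric $m$-tensors through $\langle\lambda,D^mf\rangle=\ld f$. In particular $\langle\lambda,e^{\otimes m}\rangle=\lambda(e)$. We say that the tensors $\pm e^{\otimes m}$, $e\neq0$, have \emph{rank one}.

\emph{Throughout, $K$ is a closed convex cone with nonempty interior, and it is not the whole space.} It is \emph{pointed} if $K\cap(-K)=\{0\}$. Fix $q\in\mathcal P_m$ with $D^mq\in\inte K$, and let
\[
\Lambda=\{\lambda\in\mathcal P_m:\ \langle\lambda,A\rangle\ge0\text{ for all }A\in K,\ \ \ld q=1\}.
\]
This set is nonempty, compact and convex, and $0\notin\Lambda$. A tensor $A$ lies in $K$ exactly when $\langle\lambda,A\rangle\ge0$ on $\Lambda$, and in $\inte K$ exactly when $\langle\lambda,A\rangle>0$ on $\Lambda$. A continuous function $f$ is \emph{feasible} if the distribution $\ld f$ is a nonnegative measure for every $\lambda\in\Lambda$. This is the meaning of \eqref{eq:shape}. For $r,L>0$ define
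\[
\cC_K(r,L)=\{f:\ f\text{ is feasible in }\inte\Omega,\ \|f\|_{r,\Omega}\le L\}.
\]
Fix $0<\delta<1/2$, let $\Omega_0=[\delta,1-\delta]^d$, and let $x_*$ be the center of $\Omega$. The minimax risks are
\[
R_n=\inf_{\hat f}\sup_{f\in\cC_K(r,L)}\mathbb E\sup_{\Omega_0}|\hat f-f|,
\qquad
R_n^*=\inf_{\hat f}\sup_{f\in\cC_K(r,L)}\mathbb E|\hat f(x_*)-f(x_*)|.
\]
Without the shape constraint their orders are, respectively \cite{Stone,Tsybakov},
\begin{equation}\label{eq:classical}
a_n=\Big(\frac{\log n}{n}\Big)^{\frac r{2r+d}},\qquad b_n=n^{-\frac r{2r+d}},
\end{equation}
and the rate $a_n$ is attained on the whole cube.

For $0<s<m$, let $\cE_s$ be the set of feasible functions $F$ on $\R^d$ with $[F]_s<\infty$. Call $F\in\cE_s$ a \emph{barrier of order $s$} if, for every $\lambda\in\Lambda$, the measure $\ld F$ is not zero. Define
\begin{align*}
r_K&=\inf\{s\in(0,m):\ \text{there is a barrier of order }s\},\\
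s_K&=\inf\{s\in(0,m):\ \cE_s\text{ contains a function that is not a polynomial}\}.
\end{align*}
A polynomial in $\cE_s$ has degree less than $m$, so it is not a barrier. Hence $s_K\le r_K$.

\begin{theorem}\label{thm:main}
For every $K$ we have $r_K<m$. Let $r,L>0$.
\begin{enumerate}
\item[(1)] If $r>r_K$, then $R_n^*\asymp b_n$. If in addition $K$ is pointed or $r>m-1$, then $R_n\asymp a_n$.
\item[(2)] If $r<r_K$, then $R_n^*=o(b_n)$ and $R_n=o(a_n)$.
\item[(3)] If $r<r_K$ and $r_K>m-1$, then $R_n^*\le R_n=O(n^{-\varepsilon}b_n)$ for some $\varepsilon>0$.
\item[(4)] If $r=r_K$, then $R_n^*\asymp b_n$ when a barrier of order $r$ exists. Otherwise the conclusions of (2) hold.
\end{enumerate}
\end{theorem}

Thus in the range $r>m-1$, which for $m=2$ includes the range studied in \cite{LSW}, every cone obeys a dichotomy. The sup-norm rate is unchanged above $r_K$ and polynomially faster below it. The next theorem identifies the faster rate.

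\begin{theorem}\label{thm:rate}
Put $e(s)=s/(2s+d)$. For every $K$ and all $r,L>0$,
\begin{equation}\label{eq:sandwich}
n^{-e(\max(r,r_K))-o(1)}\le R_n^*\le R_n\le n^{-e(\max(r,s_K))+o(1)}.
\end{equation}
We have $s_K=r_K$, so that the two exponents agree, in each of the following cases.
\begin{enumerate}
\item[(1)] $K$ is invariant under a group of orthogonal maps that acts transitively on the lines through the origin of $\R^d$.
\item[(2)] For each $\lambda\in\Lambda$ the face $\{A\in K:\langle\lambda,A\rangle=0\}$ is a ray or $\{0\}$, and the number of rays of rank one tensors in $K$ is not exactly one.
\item[(3)] $K$ lies outside a certain meagre subset of the Baire space of pointed cones. The metric is the Hausdorff distance between intersections with the unit sphere.
\end{enumerate}
Also, $s_K=r_K$ for all but countably many members of any family $(K_t)$ of pointed cones with $K_t\setminus\{0\}\subset\inte K_{t'}$ whenever $t<t'$.
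\end{theorem}

Proposition~\ref{prop:reg} shows that bounded feasible functions are locally H\"older of every order below $s_K$. So in the listed cases the constraint improves the exponent only through the smoothness that it forces.

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[(1)] If some sum of rank one tensors from $K$ lies in $\inte K$, then $r_K\le m-1$. If the constraint fixes the sign of a directional derivative $\partial_e^mf$, $e\ne0$, then $r_K\ge m-1$.
\item[(2)] Let $m=2$ and $d\ge2$. Suppose that $K$ is invariant under all orthogonal maps and contains the identity matrix in its interior. Then
\[
r_K=s_K=\max(1+\alpha_K,0),\qquad \alpha_K=\inf\{\alpha:\operatorname{diag}(\alpha,1,\dots,1)\in K\}.
\]
\item[(3)] Let $d=m=2$. Then $r_K\le1$ if and only if $K$ contains a matrix of rank one.
\end{enumerate}
\end{theorem}

Parts (1) and (2) give the following values. In the last two rows $d\ge2$. Here $k$-convexity means that the first $k$ elementary symmetric functions of the Hessian eigenvalues are nonnegative.
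\begin{center}
\begin{tabular}{lc}
\hline
Constraint & $r_K$\\ \hline
any first order constraint & $0$\\
$f^{(m)}\ge0$ in one variable & $m-1$\\
convex, separately convex, or convex-concave & $1$\\
$k$-convex, $1\le k\le d$ & $\max(2-d/k,0)$\\
convex, Hessian condition number at most $\kappa>1$ & $1+1/\kappa$\\ \hline
\end{tabular}
\end{center}

\begin{remark}
Whenever $R_n\asymp a_n$, the same holds for the loss on all of $\Omega$, by \eqref{eq:classical}. Requiring the estimator to lie in $\cC_K(r,L)$ at most doubles $R_n$, since one can project onto this compact class in the sup-norm on $\Omega_0$.
\end{remark}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, on a varying scale, or on $\lambda\in\Lambda$.

\section{Minimax Lower Bound}\label{sec:lower}

Feasibility is preserved by translations, positive dilations, nonnegative linear combinations, locally uniform limits, and addition of polynomials of degree less than $m$. Fix a smooth radial probability density $\phi$ that is positive on $B_1$ and zero elsewhere. For a kernel $W$ write $W_t=t^{-d}W(\cdot/t)$, and let $S_tg=g*\phi_t$. The operator $S_t$ also preserves feasibility, and
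\begin{equation}\label{eq:smooth}
|D^jS_tg|\le Ct^{s-j}[g]_s\quad(j\ge s),\qquad [S_tg]_{s'}\le Ct^{s-s'}[g]_s\quad(s'\ge s).
\end{equation}
The first bound follows by subtracting a Taylor polynomial. The second follows by treating $|x-y|\le t$ and $|x-y|>t$ separately. Both also hold on a ball or cube, with the seminorm on the right taken over its $t$-neighborhood. If $g$ is feasible and $\nu=\ld g$, then
\begin{equation}\label{eq:mass}
c\,t^{-d}\nu(B(x,t/2))\le\ld S_tg(x)\le C\,t^{-d}\nu(B(x,t)).
\end{equation}

\subsection{Construction of Barriers}

Call a barrier $F$ of order $s$ \emph{thin} if $D^mF$ is locally integrable and
\begin{equation}\label{eq:thin}
\int_{B(x,t)}|D^mF|\le Ct^{d+s-m}\qquad\text{for all }x\in\R^d,\ t>0.
\end{equation}
We shall use the following fact.
\begin{enumerate}
\item[(H)] Let $m-1<s<m$. Let $U$ be smooth off the origin, with $|D^jU(x)|\le C|x|^{s-j}$ for $j\le m$. Then $[U]_s<\infty$, the distributional derivative $D^mU$ is the pointwise one, and \eqref{eq:thin} holds for $U$.
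\end{enumerate}
Indeed, the derivatives of order below $m$ extend continuously to the origin, and the integral of $|x|^{s-m}$ over any segment of length $t$ is at most $Ct^{s-m+1}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $r_K<m$.
\item[(ii)] If $F$ is a barrier of order $s$, there is a smooth $G$ that is a barrier of every order in $[s,m)$ and satisfies $\ld G\ge1$ on $B_3$ for all $\lambda\in\Lambda$. If $F$ is thin or $K$ is pointed, then $G$ is a thin barrier of order $s$.
\item[(iii)] If there is no barrier of order $s\in(0,m)$, then some $\lambda\in\Lambda$ satisfies $\ld F=0$ for all $F\in\cE_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Off the origin, $D^m(q(x)|x|^{-\varepsilon})=|x|^{-\varepsilon}(D^mq+O(\varepsilon))$ uniformly in $x$. By (H), the function $q(x)|x|^{-\varepsilon}$ is a barrier of order $m-\varepsilon$ for small $\varepsilon>0$.

(ii) We have $\ld S_tF(0)>0$ exactly when $\ld F$ gives positive mass to $B_t$. The sets of $\lambda$ with this property are open in $\Lambda$, increase with $t$, and cover $\Lambda$. By compactness one value of $t$ works for all $\lambda$. By continuity, $G(x)=C\,S_tF(\varepsilon x)$ satisfies the required inequality for suitable $C$ and $\varepsilon$. Its seminorms are finite by \eqref{eq:smooth}, and it inherits \eqref{eq:thin} if $F$ is thin. If $K$ is pointed, there is $\lambda_0\in\Lambda$ with $|A|\le C\langle\lambda_0,A\rangle$ on $K$. Then \eqref{eq:mass} and \eqref{eq:smooth} give
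\[
\int_{B(x,t)}|D^mG|\le Ct^d\lambda_0(\partial)S_{2t}G(x)\le Ct^{d+s-m}.
\]

(iii) Suppose that each $\lambda$ admits $F_\lambda\in\cE_s$ with $\ld F_\lambda\ne0$. The same function works in a neighborhood of $\lambda$, so finitely many of them suffice for all of $\Lambda$. The measures involved are nonnegative, so the sum of these functions is a barrier.
\end{proof}

The next proposition produces a global barrier from a local function that is far inside the constraint at a single scale. It is used for both the lower and the upper bound.

\begin{proposition}\label{prop:onescale}
Let $m-1<s<s'<m$. There is a constant $C_*$ with the following property. Suppose that for one $h\in(0,1/2)$ there is a feasible function $g$ on $B_2$ with $\|g\|_{s,B_2}\le1$ and
\[
\ld g\ge C_*h^{s'-m}\quad\text{on }B_{2h},\text{ for all }\lambda\in\Lambda.
\]
Then there is a thin barrier $U$ of order $s'$, smooth off the origin, such that for some constant $C_U$,
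\begin{equation}\label{eq:U}
|D^mU(x)|\le C_U|x|^{s'-m},\qquad \ld U(x)\ge|x|^{s'-m}\qquad(x\ne0,\ \lambda\in\Lambda).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} Choose $J$ with $1/2<2^Jh\le1$, and put $g_j=S_{2^{J-j}h}\,g$ for $0\le j\le J$. Let $\gamma=s-m+1$. The derivatives of $g$ of order at most $m-1$ are bounded and $\gamma$-H\"older. Hence on $B_1$,
\[
|D^ig_0|\le C,\qquad |D^i(g_j-g_{j-1})|\le C2^{-j\gamma}\qquad(i\le m-1).
\]
Let $t_j=1/2+1/(j+3)$. Take $\chi_j\in C_c^\infty(B_{t_j})$ with $0\le\chi_j\le1$, $\chi_j=1$ on $B_{t_{j+1}}$, and $|D^i\chi_j|\le C(j+1)^{2i}$ for $i\le m$. Define
\[
u=\chi_0g_0+\sum_{j=1}^J\chi_j(g_j-g_{j-1}).
\]
Then $u\in C_c^\infty(B_1)$ and $u=S_hg$ on $B_{1/2}$. Expand $\ld u$ by the Leibniz rule. The terms in which no derivative falls on a cutoff add up to
\[
\sum_{j=0}^{J-1}(\chi_j-\chi_{j+1})\ld g_j+\chi_J\ld g_J\ge0.
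\]
The other terms are bounded in total by $C\sum_{j\ge0}(j+1)^{2m}2^{-j\gamma}=:C_1$, which does not depend on $g$ or $h$. Set $C_*=2C_1$ and $a=h^{s'-m}>1$, and replace $u$ by $u/C_1$. Then, for all $\lambda\in\Lambda$,
\[
\ld u\ge-1\ \text{ on }\R^d,\qquad \ld u\ge2a\ \text{ on }B_h.
\]

\emph{Step 2: iteration.} Let $P$ be the Taylor polynomial of $u$ at $0$ of degree $m-1$, and put
\[
U(x)=a\sum_{k\in\mathbb Z}h^{ks'}(u-P)(h^{-k}x).
\]
On compact subsets of $\R^d\setminus\{0\}$, each derivative of the $k$th term is $O(h^{k(s'-m+1)})$ as $k\to\infty$ and $O(a^k)$ as $k\to-\infty$. So $U$ is smooth off the origin. The identity $U(hx)=h^{s'}U(x)$ gives the derivative bounds in (H). Moreover,
\[
\ld U(x)=a\sum_ka^k(\ld u)(h^{-k}x).
\]
Let $h^{l+1}\le|x|<h^l$. In the last sum, the terms with $k>l$ vanish, the term $k=l$ is at least $-a^l$, the term $k=l-1$ is at least $2a^l$, and the rest are positive. Thus $\ld U(x)\ge a^{l+1}\ge|x|^{s'-m}$. Now apply (H).
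\end{proof}

\begin{corollary}\label{cor:U}
For every $s'\in(\max(r_K,m-1),m)$ there is a thin barrier of order $s'$ satisfying \eqref{eq:U}.
\end{corollary}

\begin{proof}
Choose $s\in(\max(r_K,m-1),s')$. Lemma~\ref{lem:basic}(ii) gives $G\in\cE_s$ with $\ld G\ge1$ on $B_3$. Let $P$ be its Taylor polynomial at $0$. For a small constant $c$ independent of $h$, the function $g=ch^s(G-P)(\cdot/h)$ has $\|g\|_{s,B_2}\le1$. It satisfies $\ld g\ge ch^{s-m}$ on $B_{2h}$, and $ch^{s-m}\ge C_*h^{s'-m}$ for small $h$.
\end{proof}

\subsection{Construction of the Null Hypothesis}

Let $B=B_{d+2}$, which contains the unit neighborhood of $\Omega$.

\begin{proposition}\label{prop:many}
Suppose that a thin barrier of order $s$ exists, and let $s'\in(s,m)$ be a noninteger. There are $\eta,C>0$ with the following property. For every small $h$ there are $M=\lfloor h^{-\eta}\rfloor$ points $z_j\in\Omega_0$ with mutual distances at least $2h$, and a feasible function $g$, such that
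\begin{equation}\label{eq:base}
\|g\|_{s',B}\le C,\qquad \ld g\ge h^{s'-m}\ \text{ on each }B(z_j,2h),\text{ for all }\lambda\in\Lambda.
\end{equation}
\end{proposition}

\begin{proof}
Take the thin barrier $G$ of Lemma~\ref{lem:basic}(ii), subtract its Taylor polynomial at $0$, and put $G^h=h^sG(\cdot/h)$. Uniformly in $h$, this function satisfies \eqref{eq:thin} and $|G^h(x)|\le C|x|^s$. Let $\eta=\min((s'-s)/8,1/4)$, and draw $z_1,\dots,z_M$ independently and uniformly from $\Omega_0$. The separation condition fails with probability at most $CM^2h^d\to0$.

\emph{Step 1: the translates hardly overlap.} Choose a family of $O(h^{-d-1})$ balls, with radii in $[h,4\sqrt h]$, such that every $B(x,t)$ with $x\in B_{d+4}$ and $h\le t\le\sqrt h$ lies in a member of radius at most $4t$. Centers on a grid and dyadic radii will do. For a member $B(x,t)$ put
\[
Z_j=t^{m-s-d}\int_{B(x-z_j,t)}|D^mG^h|.
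\]
By \eqref{eq:thin}, $Z_j\le C$. Fubini's theorem and \eqref{eq:thin} for a ball of fixed radius give $\mathbb EZ_j\le Ct^{m-s}\le Ch^{(m-s)/2}$. By Markov's inequality and independence, the probability that at least $p$ of the $Z_j$ exceed $1/M$ is at most
\[
\big(CM^2h^{(m-s)/2}\big)^p\le\big(Ch^{(m-s)/4}\big)^p.
\]
Fix $p$ with $p(m-s)/4>d+1$. By a union bound, for small $h$ we can choose separated points such that $\sum_jZ_j\le Cp+1$ for every ball of the family.

\emph{Step 2: the sum.} Put $g^0=h^{s'-s}\sum_jG^h(\cdot-z_j)$. Then
\begin{equation}\label{eq:morrey}
\int_{B(x,t)}|D^mg^0|\le Ct^{d+s'-m}\qquad(x\in B_{d+4},\ h\le t\le1).
\end{equation}
For $t\le\sqrt h$ this follows from Step 1 and $h\le t$. For $t>\sqrt h$ it follows from \eqref{eq:thin}, because $Mh^{s'-s}\le h^{(s'-s)/2}\le t^{s'-s}$.

Let $g=S_hg^0$. Every summand of $g^0$ is feasible, so $g$ is feasible and satisfies the second part of \eqref{eq:base}. On $B_{d+3}$ we have $|g|\le C$, and $|D^mg|\le Ch^{s'-m}$ by \eqref{eq:morrey} with $t=h$. Hence $g$ satisfies the bound in \eqref{eq:morrey} for all $x\in B$ and all $0<t\le1$.

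\emph{Step 3: the H\"older norm.} Fix $\omega\in C_c^\infty(B_1)$ with $\omega*P=P$ for all polynomials of degree less than $m$. Write
\[
g=g*\omega+\sum_{j\ge0}v_j,\qquad v_j=g*(\omega_{2^{-j-1}}-\omega_{2^{-j}}).
\]
For $x\in B$, the Poincar\'e inequality gives a polynomial $P$ of degree less than $m$ with $\int_{B(x,2^{-j})}|g-P|\le C2^{-j(d+s')}$. The kernel defining $v_j$ annihilates $P$. Therefore $|D^iv_j|\le C2^{j(i-s')}$ on $B$ for $i\le m$. Write $s'=\ell+\gamma$, so that $0<\gamma<1$. For $x,y\in B$,
\[
\sum_j|D^\ell v_j(x)-D^\ell v_j(y)|\le C\sum_j\min\big(2^{-j\gamma},\,2^{j(1-\gamma)}|x-y|\big)\le C|x-y|^\gamma.
\]
The derivatives of $g*\omega$ up to order $m$ are bounded on $B$. This proves \eqref{eq:base}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(1)}

The upper bounds come from \eqref{eq:classical}. For the lower bounds, suppose that \eqref{eq:base} holds for some $s'\le r$ and some $2h$-separated points $z_1,\dots,z_M\in\Omega_0$. Define
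\[
f_0=c_1h^{r-s'}S_hg,\qquad f_j=f_0+c_2h^r\phi\big((\cdot-z_j)/h\big),\quad j=1,\dots,M.
\]
By \eqref{eq:smooth}, $\|f_0\|_{r,\Omega}\le L/2$ for small $c_1$. On $B(z_j,h)$ we have $\ld f_0\ge c_1h^{r-m}$, while $|\ld(f_j-f_0)|\le Cc_2h^{r-m}$. So, for all small enough $c_2$ and for $h\ge1/N$:
\begin{itemize}
\item[(C1)] $f_0,\dots,f_M\in\cC_K(r,L)$;
\item[(C2)] $f_j(z_j)-f_k(z_j)=c_2\phi(0)h^r$ whenever $j\ge1$ and $k\ne j$;
\item[(C3)] the Kullback divergence of the data under $f_j$ from the data under $f_0$ is at most $Cc_2^2nh^{2r+d}$.
\end{itemize}

For the pointwise risk, take any barrier of order $s'\le r$, and let $G$ be as in Lemma~\ref{lem:basic}(ii) with its Taylor polynomial at $0$ subtracted. Then $g=h^{s'}G((\cdot-x_*)/h)$ satisfies \eqref{eq:base} with $M=1$ and $z_1=x_*$. For $h=n^{-1/(2r+d)}$ the divergence is bounded. The two point bound \cite[Theorem 2.2]{Tsybakov} gives $R_n^*\ge cb_n$. This also proves the first assertion of part (4).

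For the sup-norm risk, there is a thin barrier of some order $s<r$. This follows from Lemma~\ref{lem:basic}(ii) if $K$ is pointed, and from Corollary~\ref{cor:U} if $r>m-1$. Apply Proposition~\ref{prop:many} with a noninteger $s'\in(s,\min(r,m))$ and $h=(\log n/n)^{1/(2r+d)}$. Then $\log M\ge c\log n$. For small $c_2$, each divergence in (C3) is at most $(\log M)/10$. The multiple hypothesis bound \cite[Theorem 2.5]{Tsybakov} gives $R_n\ge ca_n$. \qed

\section{A Corrected Kernel Estimator and the Minimax Upper Bound}\label{sec:upper}

\subsection{The Estimator}

Let $r<m$ and $\Omega_1=[\delta/2,1-\delta/2]^d$. For $0<t<\delta/2$ define
\[
w(t)=\min_{\lambda\in\Lambda}\ \sup_{f\in\cC_K(r,L)}\ \sup_{x\in\Omega_1}t^{m-r}\ld S_tf(x).
\]
The H\"older condition alone gives $w(t)\le C$. When $w(t)$ is small, subtracting a function $\ld\psi$ from a kernel changes its bias very little. The next lemma shows that such a correction can remove almost all of the variance. Let $\omega$ be the kernel from the proof of Proposition~\ref{prop:many}.

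\begin{lemma}\label{lem:kernel}
For each $\lambda\in\Lambda$ and each integer $J\ge1$ there is $\psi\in C_c^\infty(B_{3J})$ such that, with $W=\omega-\ld\psi$,
\[
\sup|\psi|\le CJ,\qquad \int W^2\le CJ^{-1/(8m)}.
\]
The constant does not depend on $\lambda$ or $J$.
\end{lemma}

\begin{proof}
Let $\tau=J^{-1/(8m)}$ and $T=c_0\tau^{2m}\ld\lambda(-\partial)(\phi_\tau*\phi_\tau)$. Its Fourier transform is
\[
\widehat T(\xi)=c_0\lambda(\tau\xi)^2\widehat\phi(\tau\xi)^2.
\]
Choose $c_0>0$, independent of $\lambda$ and $\tau$, so that $0\le\widehat T\le1$. Define $\psi$ by
\[
\widehat\psi(\xi)=c_0\tau^{2m}\lambda(-i\xi)\,\widehat\phi(\tau\xi)^2\,\widehat\omega(\xi)\sum_{j=0}^{J-1}\big(1-\widehat T(\xi)\big)^j.
\]
Expanding the products as convolutions shows that $\psi\in C_c^\infty(B_{2J+1})$. Also $\sup|\psi|\le C\int|\widehat\psi|\le CJ$. Summing the geometric series gives $\widehat W=(1-\widehat T)^J\widehat\omega$.

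We bound $\int|\widehat W|^2$ on three regions. The region $|\xi|>1/\tau$ contributes at most $C\tau$, since $\widehat\omega$ decays rapidly.

Next, by compactness of $\Lambda$ there is a unit vector $v$, depending on $\lambda$, with $|\lambda(v)|\ge c$. On each line parallel to $v$, $\lambda$ is a polynomial of degree $m$ with leading coefficient $\lambda(v)$. Factoring it shows that $\{|\lambda|<\tau^m\}$ meets the line in a set of length at most $C\tau$. So this region also contributes at most $C\tau$.

On the remaining region, $\widehat\phi(\tau\xi)\ge\cos1>1/2$, and therefore $\widehat T\ge c_0\tau^{4m}/4=c_0/(4\sqrt J)$. Its contribution is at most $Ce^{-c_0\sqrt J/2}\le C\tau$. Plancherel's theorem completes the proof.
\end{proof}

Write $r=\ell+\gamma$. On each grid cell, interpolate values given at the design points by a tensor product polynomial, using a nearby block of $(\ell+1)^d$ points. This defines an operator $Iv=\sum_iv_ip_i$, where $|p_i|\le C$ and $p_i$ vanishes outside $B(x_i,C/N)$. By Taylor's theorem, $\sup_\Omega|If-f|\le Cn^{-r/d}$ when $\|f\|_{r,\Omega}\le L$.

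Given $h$ and $J$ with $6Jh<\delta/2$, let $\lambda$ attain the minimum in $w(6Jh)$, and take $W$ from Lemma~\ref{lem:kernel}. The estimator is
\[
\hat f=I\tilde f\ \text{ on }\Omega_0,\qquad\text{where}\quad \tilde f=(Iy)*W_h\ \text{ on }\Omega_1.
\]
For large $n$, it uses values of $\tilde f$ only at design points in $\Omega_1$.

\begin{proposition}\label{prop:risk}
With $C$ independent of $h$ and $J$, and for all large $n$,
\begin{equation}\label{eq:risk}
R_n\le C\left\{h^r\big(1+J^{d+1}w(6Jh)\big)+J^{d/2}n^{-r/d}+\Big(\frac{J^{-1/(8m)}\log n}{nh^d}\Big)^{1/2}\right\}.
\end{equation}
The same bound holds for $R_n^*$ with $\log n$ replaced by $1$.
\end{proposition}

\begin{proof}
Let $f\in\cC_K(r,L)$, $x\in\Omega_1$ and $\nu=\ld f$. We have
\[
f*W_h-f=(f*\omega_h-f)-h^m\,\nu*\psi_h.
\]
The first term is at most $Ch^r$ in absolute value. Since $\nu\ge0$, inequality \eqref{eq:mass} bounds the second term at $x$ by
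\[
CJh^{m-d}\nu(B(x,3Jh))\le CJ^{d+1}h^m\ld S_{6Jh}f(x)\le CJ^{d+1}h^rw(6Jh).
\]
The mean of $\tilde f(x)$ differs from $f*W_h(x)$ by at most $Cn^{-r/d}\int|W|\le CJ^{d/2}n^{-r/d}$. The variable $\tilde f(x)$ is Gaussian. By the Cauchy--Schwarz inequality and the bounded overlap of the supports of the $p_i$, its variance is
\[
\sigma^2\sum_i\big(p_i*W_h(x)\big)^2\le\frac Cn\int W_h^2\le\frac{CJ^{-1/(8m)}}{nh^d}.
\]
Finally, $\hat f-f=I(\tilde f-f)+(If-f)$. The sup-norm error involves the maximum of at most $n$ such Gaussian variables, which costs a factor $C\sqrt{\log n}$. The error at $x_*$ involves only a bounded number of them.
\end{proof}

\subsection{Decay of $w$ and Proof of Theorem~\ref{thm:main}(2)--(4)}

\begin{proposition}\label{prop:w}
\begin{enumerate}
\item[(i)] If $r<m$ and there is no barrier of order $r$, then $w(t)\to0$ as $t\to0$.
\item[(ii)] If $r_K>\max(r,m-1)$, then $w(t)\le Ct^\theta$ for some $\theta>0$ and all small $t$.
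\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:basic}(iii), choose $\lambda\in\Lambda$ with $\ld F=0$ on $\cE_r$. If the claim fails, there are $t_j\to0$, $z_j\in\Omega_1$ and $f_j\in\cC_K(r,L)$ with $t_j^{m-r}\ld S_{t_j}f_j(z_j)\ge c$. Let $P_j$ be the Taylor polynomial of $f_j$ at $z_j$, and put
\[
F_j(x)=t_j^{-r}(f_j-P_j)(z_j+t_jx).
\]
These functions are feasible, with $r$-seminorm at most $L$, on balls that exhaust $\R^d$. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly to some $F\in\cE_r$. Then $\ld S_1F(0)\ge c$, a contradiction.

(ii) Fix $\max(r,m-1)<s<s'<r_K$. Let $\mathcal D$ be the convex set of feasible functions on $B_3$ with $\|g\|_{r,B_3}\le1$. For $f\in\cC_K(r,L)$ and $x\in\Omega_1$, a fixed positive multiple of $z\mapsto f(x+\delta z/6)$ belongs to $\mathcal D$. With $h=6t/\delta$, this gives
\[
w(t)\le Ch^{m-r}\min_{\lambda\in\Lambda}\sup_{g\in\mathcal D}\ld S_hg(0)
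=Ch^{m-r}\sup_{g\in\mathcal D}\min_{\lambda\in\Lambda}\ld S_hg(0).
\]
The equality is the finite dimensional minimax theorem, applied to $\Lambda$ and the bounded convex set $\{D^mS_hg(0):g\in\mathcal D\}$.

Let $h<1/6$, $g\in\mathcal D$ and $a=\min_\lambda\ld S_hg(0)$. Using both sides of \eqref{eq:mass}, we get $\ld S_{6h}g\ge ca$ on $B_{2h}$ for all $\lambda\in\Lambda$. By \eqref{eq:smooth}, a small constant multiple $\tilde g$ of $h^{s-r}S_{6h}g$ satisfies $\|\tilde g\|_{s,B_2}\le1$. It is feasible, and $\ld\tilde g\ge cah^{s-r}$ on $B_{2h}$. There is no barrier of order $s'$, so Proposition~\ref{prop:onescale} forces $cah^{s-r}<C_*h^{s'-m}$. Hence $w(t)\le Ch^{s'-s}$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, choose
\[
h=\big(J^{-1/(8m)}\log n/n\big)^{1/(2r+d)},
\]
so that the last term in \eqref{eq:risk} equals $h^r$. Suppose there is no barrier of order $r$. For fixed $J$, Proposition~\ref{prop:w}(i) gives
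\[
\limsup_{n\to\infty}R_n/a_n\le CJ^{-r/(8m(2r+d))}.
\]
Letting $J\to\infty$ shows that $R_n=o(a_n)$. Replacing $\log n$ by $1$ shows that $R_n^*=o(b_n)$. This proves (2) and the rest of (4).

For (3), take $J=\lceil n^\beta\rceil$. If $\beta>0$ is small, then $Jh\to0$, $J^{d+1}w(6Jh)\to0$ by Proposition~\ref{prop:w}(ii), and $J^{d/2}n^{-r/d}\le h^r$ for large $n$. So $R_n\le Ch^r=O(n^{-\varepsilon}b_n)$ for some $\varepsilon>0$. \qed

\subsection{Smoothness Forced by the Constraint}

\begin{proposition}\label{prop:reg}
Let $s\in(0,s_K)$ be a noninteger. Every bounded feasible function on $\inte\Omega$ satisfies $\|f\|_{s,\Omega_0}\le C\sup|f|$.
\end{proposition}

\begin{proof}
Write $s=\ell+\gamma$ and $\varrho(x)=1-|x|$. Define
\[
Q(f)=\sup_{x\ne y\in B_1}\min(\varrho(x),\varrho(y))^s\,\frac{|D^\ell f(x)-D^\ell f(y)|}{|x-y|^\gamma}.
\]
By mollification, scaling and a finite covering of $\Omega_0$, it suffices to prove $Q(f)\le C\sup_{B_1}|f|$ for feasible $f$ that are smooth on $\overline{B_1}$.

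If this fails, there are such functions with $Q(f_j)=1$ and $\sup|f_j|\to0$. Rescale $B(x,\varrho(x)/2)$ to the unit ball and apply the interpolation inequality $\sup|D^\ell v|\le\varepsilon[v]_{s,B_1}+C_\varepsilon\sup|v|$. This shows that
\[
\varepsilon_j:=\sup_{x\in B_1}\varrho(x)^\ell|D^\ell f_j(x)|\to0.
\]
Choose a pair $z_j,z_j'$ at which the expression defining $Q(f_j)$ is at least $1/2$, labeled so that $\varrho_j:=\varrho(z_j)\le\varrho(z_j')$. Put $t_j=|z_j-z_j'|$. Then $1/2\le2\varepsilon_j(\varrho_j/t_j)^\gamma$, so $\varrho_j/t_j\to\infty$.

With $P_j$ the Taylor polynomial of $f_j$ at $z_j$, set
\[
F_j(x)=(\varrho_j/t_j)^s(f_j-P_j)(z_j+t_jx).
\]
On the ball of radius $\varrho_j/(2t_j)$ this function is feasible and has $s$-seminorm at most $2^s$. Also $D^\ell F_j(0)=0$, and $|D^\ell F_j|\ge1/2$ at some unit vector. A subsequence converges in $C^\ell_{\rm loc}$ to some $F\in\cE_s$ with $D^\ell F$ nonconstant. Since $\gamma<1$, such an $F$ is not a polynomial. This contradicts $s<s_K$.
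\end{proof}

\begin{proof}[Proof of \eqref{eq:sandwich}]
For the upper bound, apply \eqref{eq:classical} on the cube $\Omega_0$, with order $r$ or, by Proposition~\ref{prop:reg}, with any noninteger order below $s_K$. For the lower bound, let $r'>\max(r,r_K)$. Then $\cC_K(r',cL)\subset\cC_K(r,L)$ for some $c>0$. Theorem~\ref{thm:main}(1) gives $R_n^*\ge cn^{-e(r')}$. Let $r'$ decrease to $\max(r,r_K)$.
\end{proof}

\section{Evaluation of the Critical Exponent}\label{sec:values}

Each $F\in\cE_s$ satisfies $|F(x)|\le C(1+|x|^s)$, so it is a tempered distribution. If $F$ is not a polynomial, the support of $\widehat F$ contains a nonzero point, and $D^mS_tF\not\equiv0$ for some $t$. When looking for nonpolynomial elements of $\cE_s$, we may therefore assume that they are smooth.

\subsection{Proof of Theorem~\ref{thm:values}}

(1) Let the rank one tensors be $\iota_je_j^{\otimes m}\in K$, with $\iota_j=\pm1$. For $m-1<s<m$, the function $F(x)=\sum_j\iota_j(e_j\cdot x)_+^s$ has $[F]_s<\infty$, and
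\[
\ld F=s(s-1)\cdots(s-m+1)\sum_j\iota_j\lambda(e_j)\,(e_j\cdot x)^{s-m}\mathbf 1_{\{e_j\cdot x>0\}}.
\]
The numbers $\iota_j\lambda(e_j)$ are nonnegative and have a positive sum. So $F$ is a barrier, and $r_K\le m-1$.

For the second assertion we show:
\begin{equation}\label{eq:line}
\text{if $F\in\cE_s$ is smooth, $s<m-1$, and $\partial_e^mF$ has one sign, then $\partial_e^mF=0$.}
\end{equation}
Put $g(t)=F(x+te)$. Let $\chi\in C_c^\infty(\R)$ be nonnegative and equal to $1$ on $[-1,1]$. Integration by parts gives $\int|g^{(m)}(t)|\chi(t/R)\,dt\le CR^{1+s-m}\to0$ as $R\to\infty$. This proves \eqref{eq:line}. By Lemma~\ref{lem:basic}(ii), there is then no barrier of order less than $m-1$.

(2) Averaging $A\in K$ over orthogonal conjugations shows that $(\operatorname{tr}A)\mathrm{Id}\in K$. Since $\mathrm{Id}\in\inte K$ and $K$ is not the whole space, $-\mathrm{Id}\notin K$. So $\operatorname{tr}A\ge0$ on $K$, and $1-d\le\alpha_K<1$.

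Let $\max(1+\alpha_K,0)<s<2$. The Hessian of $|x|^s$ is locally integrable and is conjugate to $s|x|^{s-2}\operatorname{diag}(s-1,1,\dots,1)$. This matrix lies in $\inte K$, because $\alpha_K<s-1<1$. So $|x|^s$ is a barrier and $r_K\le s$.

Conversely, let $0<s<1+\alpha_K$, and let $F\in\cE_s$ be smooth. Then $\Delta F\ge0$. The spherical mean $g(|x|)$ of $F$ is feasible, and its Hessian has eigenvalues $g''(t),g'(t)/t,\dots,g'(t)/t$ at radius $t$. Suppose that $\Delta F\not\equiv0$. Then $g'(t)=ct^{1-d}\int_{B_t}\Delta F>0$ for large $t$, and feasibility gives $tg''(t)\ge\alpha_Kg'(t)$. Integrating twice yields $g(t)\ge ct^{1+\alpha_K}-C$, which contradicts the growth bound on $F$. So $F$ is harmonic with polynomial growth, hence a polynomial. This gives $s_K\ge1+\alpha_K$.

(3) Suppose that $K$ contains no matrix of rank one. The determinant does not vanish on the connected set $K\setminus\{0\}$. So it has constant sign there, and $|A|^2\le C|\det A|$ on $K$. For smooth feasible $F$, the map $u=\nabla F$ therefore satisfies $|Du|^2\le C\det Du$, after its components are exchanged if necessary. Morrey's estimate for such maps \cite[Theorem 12.3]{GT} gives $\beta=\beta(K)\in(0,1)$ with
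\[
|u(x)-u(y)|\le C\,(|x-y|/R)^\beta\sup_{B_R}|u|\qquad(x,y\in B_{R/2}).
\]
Apply this to $S_tF$, where $F\in\cE_s$ and $s<1+\beta$. Its gradient is $O(1+|x|^{\max(s-1,0)})$. Letting $R\to\infty$ shows that $S_tF$ is affine. Hence $r_K\ge s_K\ge1+\beta$.

Now suppose that $K$ contains a matrix of rank one. After a rotation, and after replacing $K$ by $-K$ if necessary, it contains $e_1\otimes e_1$. Thus $\lambda(e_1)\ge0$ on $\Lambda$. Let $\Lambda_0=\{\lambda\in\Lambda:\lambda(e_1)=0\}$. If $\Lambda_0$ is empty, part (1) applies.

Otherwise, each $\lambda\in\Lambda_0$ factors as $\lambda(\xi)=\xi_2\,l_\lambda(\xi)$. The linear forms $l_\lambda$ make up a compact convex set that does not contain $0$. By separation there is $v$, with $v_2\ne0$, such that $l_\lambda(v)>0$ on $\Lambda_0$. So one of $\pm v\otimes v$ is interior to the cone $K_0\supset K$ defined by $\Lambda_0$. Part (1) gives $r_{K_0}\le1$. By Corollary~\ref{cor:U}, for each $s\in(1,2)$ there is $U$ with $[U]_s<\infty$ and
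\[
|D^2U|\le C|x|^{s-2},\qquad \ld U\ge|x|^{s-2}\quad(\lambda\in\Lambda_0).
\]
It follows that $\ld U\ge|x|^{s-2}/2$ for $\lambda$ in an open neighborhood of $\Lambda_0$. On the rest of $\Lambda$ we have $\lambda(e_1)\ge c$. Finally, for all $\lambda\in\Lambda$,
\[
\ld|x\cdot e_1|^s\ge s(s-1)\lambda(e_1)|x|^{s-2}.
\]
So $U+C'|x\cdot e_1|^s$ is a barrier for $K$ when $C'$ is large. Hence $r_K\le1$. \qed

\subsection{Completion of the Proof of Theorem~\ref{thm:rate}}

For cases (1) and (2), suppose that $s_K<r_K$. Choose $s<r_K$ and a smooth nonpolynomial $F\in\cE_s$. Let $\xi\ne0$ lie in the support of $\widehat F$. Let $\lambda$ annihilate $\cE_s$, as in Lemma~\ref{lem:basic}(iii).

(1) For each $O$ in the group, $F\circ O\in\cE_s$. So $\ld(F\circ O)=0$, which implies $\lambda(O^{-1}\xi)=0$. By transitivity and homogeneity, $\lambda=0$. This is a contradiction.

(2) Since $\ld F=0$, the values of $D^2F$ in the second order case, and of $D^mF$ in general, lie on one ray $\R_+A\subset K$. Every $\mu\in\mathcal P_m$ with $\langle\mu,A\rangle=0$ satisfies $\mu(\partial)F=0$, and hence $\langle\mu,\xi^{\otimes m}\rangle=\mu(\xi)=0$. So $A$ is a multiple of $\xi^{\otimes m}$, and $K$ contains a rank one ray. Moreover, $\partial_\xi^mF$ has one sign and is not identically zero. By \eqref{eq:line}, $r_K>s\ge m-1$. By assumption $K$ contains a second rank one ray, and no element of $\Lambda$ vanishes on both rays. Theorem~\ref{thm:values}(1) gives $r_K\le m-1$, a contradiction.

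(3) We first note that
\begin{equation}\label{eq:nested}
K\setminus\{0\}\subset\inte K'\quad\Longrightarrow\quad r_{K'}\le s_K.
\end{equation}
Indeed, a smooth nonpolynomial $F\in\cE_s$ for $K$ has $D^mF(x)\in\inte K'$ at some point, so it is a barrier for $K'$.

Under our standing assumption, the pointed cones form an open subset of the compact metric space of nonzero closed convex cones. So they form a Baire space. The exceptional set is the union, over rational $a$, of the sets $\mathcal X_a=\{K:s_K<a<r_K\}$. Let $K\in\mathcal X_a$. The cones $K'$ in \eqref{eq:nested} form an open set disjoint from $\mathcal X_a$. This set has $K$ in its closure: since $K$ is pointed, the closed convex cone generated by the $\varepsilon$-neighborhood of its unit vectors tends to $K$ as $\varepsilon\to0$. Hence $\mathcal X_a$ is nowhere dense.

By \eqref{eq:nested}, a nested family $(K_t)$ as in the theorem has at most one member in each $\mathcal X_a$. This proves the last assertion. \qed

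\subsection{Two Examples}

\begin{remark}[The threshold is $r_K$ and not $s_K$]\label{rem:gap}
Let $d=3$. Let $K$ consist of the positive semidefinite matrices whose upper left $2\times2$ block has largest eigenvalue at most $\kappa>1$ times its smallest. The function $|x\cdot e_3|^s$ is feasible for every $s>1$, so $s_K\le1$. On the other hand, let $F\in\cE_s$ be smooth, with $s<1+1/\kappa$. By Theorem~\ref{thm:values}(2), $F$ is affine on each plane orthogonal to $e_3$. So $\partial_1^2F=0$, and $r_K\ge1+1/\kappa$. For $1<r<1+1/\kappa$, this pointed cone improves the rate by a power of $n$, although the class contains functions of H\"older order exactly $r$.
\end{remark}

\begin{remark}[The gain can be only logarithmic]
Theorem~\ref{thm:main}(3) is false without the assumption $r_K>m-1$. Let $d=m=3$, and impose the single constraint $(\partial_1^2+\partial_2^2)\partial_3f\ge0$. If $F\in\cE_s$ with $s<1$, then $\partial_3S_tF$ is bounded and subharmonic in the first two variables, hence constant in them. So $r_K\ge1$, and Theorem~\ref{thm:main}(2) applies to every $r<1$.

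For such $r$, write $z=x-x_*$ and put
\[
f_0(x)=\frac{c_1h^r}{\log(1/h)}\arctan(z_3/h)\,\log(h^2+z_1^2+z_2^2).
\]
On $\Omega$ we have $|f_0|\le Cc_1h^r$ and $|\nabla f_0|\le Cc_1h^{r-1}$. So $\|f_0\|_{r,\Omega}\le L/2$ for small $c_1$. Also
\[
(\partial_1^2+\partial_2^2)\partial_3f_0=\frac{c_1h^r}{\log(1/h)}\cdot\frac{h}{h^2+z_3^2}\cdot\frac{4h^2}{(h^2+z_1^2+z_2^2)^2}.
\]
This is positive, and at least $c_1h^{r-3}/(2\log(1/h))$ for $|z|<h$. Hence $f_0+c_2h^r\phi(z/h)/\log(1/h)$ is in the class for small $c_2$. With $h=n^{-1/(2r+3)}$, the two point bound gives $R_n\ge R_n^*\ge cb_n/\log n$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

Whether a derivative constraint improves the interior minimax rate is decided by a Liouville property. For $r<m$, the pointwise rate improves exactly when one defining inequality holds with equality for every feasible function on $\R^d$ with finite $r$-seminorm. The rate found in \cite{LSW} corresponds to $d=1$, $m=2$ and $r_K=1$.

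Four questions are not settled here.
\begin{enumerate}
\item[(1)] For cones that are not pointed and $r_K<r\le m-1$, we determine the sup-norm risk only up to its logarithmic factor.
\item[(2)] The same gap remains at $r=r_K$ when a barrier of that order exists.
\item[(3)] When $s_K<r_K$ and $r<r_K$, the two exponents in \eqref{eq:sandwich} differ, and we have no general formula for the true one.
\item[(4)] The improved upper bounds are interior bounds. The corrected kernels need room on all sides of a point, so estimation at the boundary requires a separate analysis.
\end{enumerate}

\end{document}
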